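# The Price of Hiding Event Order with Perfect Pufferfish Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ding, Ghosh, Sarkar and Gao hide the order of two labeled events at most Δ apart by adding noise of scale Δ/ε to every timestamp. We ask whether the error must diverge as ε → 0. It need not, provided that a curator sees the stream and the adversary's prior treats the labels symmetrically. The order of each nearby pair can then be hidden with ε = 0, even while the unlabeled timestamps are published exactly. For a long Poisson stream with m expected events per time Δ, we show that the optimal root mean squared error at ε = 0 is (1+o(1))Δ√(m/8) as m → ∞. The optimal mean absolute error has a different exponent: it is Θ(Δm^{1/3}). For large m we determine both errors up to constant factors for all 0 ≤ ε ≤ 1. For an arbitrary set of timestamps, we determine the optimal worst-case error at ε = 0 up to a factor 2 and an additive Δ/2.**

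## I. Introduction

The order of two events can be more sensitive than their approximate times. It may show who followed whom into a building, or which of two actions prompted the other. Ding, Ghosh, Sarkar and Gao [3] posed this problem in the Pufferfish framework [6]. An adversary knows that two labeled events are at most Δ apart and wants to learn which came first. Their solution adds independent Laplace noise of scale 2Δ/ε to the timestamps, and they give no lower bound.

An error that diverges as ε → 0 looks unavoidable. One can shuffle labels within time slots, but a close pair that straddles two slots then has its order exposed. One can cut the stream only at gaps longer than Δ, but in a dense stream these gaps are exponentially rare.

The way out lies in the irregularity of the stream. Some events have more neighbors just after them than just before. Reporting such an event late reverses more close pairs than it preserves. Enough of these moves cancel the evidence about order exactly.

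**Our Contributions.** Our mechanisms are run by a curator, are private under every exchangeable prior, and publish the unlabeled timestamps without noise. Range counts are therefore exact, and the only error is in the time attached to each label. We solve three problems.

1) *Worst-case error.* For any set of timestamps, the optimal error at ε = 0 lies between R/2 and R + Δ/2, where R is an explicit length computed from the set (Theorem 1).
2) *Mean squared error.* Consider a long Poisson stream of rate λ, with m = λΔ large and 0 ≤ ε ≤ 1. The optimal root mean squared error is $\Theta(\Delta\min\{1/\varepsilon,\sqrt m\})$. At ε = 0 we find the leading constant, and we do so for every moment 1 < p < ∞ (Theorem 2).
3) *Mean absolute error.* In the same setting the optimum is $\Theta(\Delta\min\{1/\varepsilon,m^{1/3}\})$ (Theorem 3).

The lower bounds apply to all mechanisms. Thus Laplace noise has optimal order down to $\varepsilon\approx m^{-1/2}$ for squared error and $\varepsilon\approx m^{-1/3}$ for absolute error. Below these thresholds, perfect privacy costs only a constant factor more. Section IV shows that the curator and a restriction on the adversary's knowledge are both necessary.

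## II. Order Privacy and the Model

### A. Pufferfish Privacy for Order

A dataset consists of distinct times $t_1,\dots,t_n$, where the index is the label. Let $X=\{t_1,\dots,t_n\}$ be the unlabeled set. We write $u\to v$, and call this pair an *arc*, if $0<v-u\le\Delta$. The secret $s_{ij}$ states that $t_i\to t_j$.

**Definition 1.** *A mechanism $\mathcal M$ is ε-order private under a prior θ if*
$$P(\mathcal M\in W\mid s_{ij},\theta)\le e^{\varepsilon}P(\mathcal M\in W\mid s_{ji},\theta)$$
*for every measurable W and all i, j for which both secrets have positive probability. We call the case ε = 0 perfect privacy.*

### B. Adversary Model

In [3] the adversary knows that the two events are close. We formalize its lack of other information about the labels by taking θ to be *exchangeable*: given X, all n! labelings are equally likely. The law of X is arbitrary, so the adversary may even know X.

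The Laplace mechanism of [3] is private under these priors, even if X is also published. Indeed, swapping $t_i$ and $t_j$ preserves X, exchanges the two conditional priors, and moves the data by at most 2Δ in $\ell_1$.

### C. Utility

A mechanism outputs a time $y_i$ for each label, and possibly other information. Put $e_i=y_i-t_i$. The *Poisson prior* is the exchangeable prior in which X is a Poisson process of rate λ on (0,T]. Under this prior, define
$$\mathrm{err}_p=\limsup_{T\to\infty}\Big(\frac1{\lambda T}\,E\sum_i|e_i|^p\Big)^{1/p}.$$
Let $\mathrm{OPT}_p(\varepsilon)$ be the infimum of $\mathrm{err}_p$ over mechanisms that are ε-order private under the Poisson prior. Mechanisms may depend on λ and T. The Laplace mechanism gives
$$\mathrm{OPT}_p(\varepsilon)=O_p(\Delta/\varepsilon).\tag{1}$$

Outside theorem statements we take Δ = 1, so the rate is m.

### D. Imbalance

The *imbalance* $d_u$ of a point u is the number of arcs leaving u minus the number entering it. Their sum is $\deg_u$. We write $d_i$ and $\deg_i$ when $u=t_i$. For $S\subseteq X$, the sum $\sum_{u\in S}d_u$ is the net number of arcs leaving S. In particular, the number of arcs crossing a time a is
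$$C(a)=\#\{u\to v:u\le a<v\}=\sum_{u\le a}d_u .$$

We use the Mecke formula [7]: for a Poisson process of rate m and $f\ge0$,
$$E\sum_{u\in X}f(u,X)=m\int Ef(u,X\cup\{u\})\,du.$$
The analogous formula, with factor $m^2$, holds for ordered pairs of distinct points. So, away from the ends of (0,T], a point has imbalance and degree distributed as $d=N_+-N_-$ and $\deg=N_++N_-$, where $N_\pm$ are independent Poisson variables of mean m. Also $EC(a)=m^2/2$, and $\operatorname{Var}C(a)=O(m^3)$ for $m\ge1$. As m → ∞, $d/\sqrt{2m}$ converges with all moments to a standard normal variable Z.

## III. Privacy Mechanisms

### A. Necessary and Sufficient Conditions

We begin with what privacy forces. Put $\tau=\tanh(\varepsilon/2)\le\varepsilon/2$.

**Lemma 1.** *Suppose a mechanism is ε-order private under an exchangeable prior with $En^2<\infty$. Let $f_{ij}=-f_{ji}$ be uniformly bounded functions of its output. Then*
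$$\Big|E\sum_{t_i\to t_j}f_{ij}\Big|\le\tau\,E\sum_{t_i\to t_j}|f_{ij}|.$$

*Proof.* Let $\mu_{ij}(W)=P(\mathcal M\in W,\ s_{ij})$. Exchangeability gives $P(s_{ij})=P(s_{ji})$, so privacy gives $|\mu_{ij}-\mu_{ji}|\le\tau(\mu_{ij}+\mu_{ji})$. The pair {i,j} contributes $\int f_{ij}\,d(\mu_{ij}-\mu_{ji})$ to the first expectation and $\int|f_{ij}|\,d(\mu_{ij}+\mu_{ji})$ to the second. □

We apply this to a bounded, nearly additive function, a truncated form of those used by Ribe [9] and Kalton and Peck [5]. For $J\ge1$ let
$$\psi(z)=z\,\varphi(|z|),\qquad \varphi(r)=\min\{1,\max\{0,1-(\ln r)/J\}\}.$$
Thus ψ is odd, $|\psi(z)|\le\min\{|z|,e^J\}$, and ψ(z) = z on [−1,1].

**Lemma 2.** *Put $\sigma=\tau+3/J$, $\bar e_i=\min\{|e_i|,2Je^J\}$ and $G=\sum_{u\to v}(v-u)$. Under the privacy assumption of Lemma 1,*
$$(1-\sigma)\,EG\le E\sum_i\psi(e_i)d_i+\sigma E\sum_i\bar e_i\deg_i.\tag{2}$$

*Proof.* Fix an arc $t_i\to t_j$ of length w. The numbers $(z_1,\dots,z_4)=(y_j-y_i,-e_j,e_i,-w)$ sum to zero, and $S=\sum|z_k|\le2(|e_i|+|e_j|+w)$. Since φ is (1/J)-Lipschitz in ln r,
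$$\Big|\sum_k\psi(z_k)\Big|=\Big|\sum_kz_k\big(\varphi(|z_k|)-\varphi(S)\big)\Big|\le\frac1J\sum_k|z_k|\ln\frac S{|z_k|}\le\frac{S\ln4}J .$$
The left side is also at most $4e^J$, which covers the case where $|e_i|$ or $|e_j|$ exceeds $2Je^J$. Hence
$$w+\psi(e_j)-\psi(e_i)\le\psi(y_j-y_i)+\tfrac3J(\bar e_i+\bar e_j+w).$$
Summed over arcs, the left side equals $G-\sum_i\psi(e_i)d_i$. Now apply Lemma 1 to $f_{ij}=\psi(y_j-y_i)$, using $|f_{ij}|\le\bar e_i+\bar e_j+w$. □

Under the Poisson prior, $EG/(mT)\to m/2$ as T → ∞.

We turn to a sufficient condition. For a coloring of X, let the *flow* F(k,l) be the number of arcs from color k to color l, minus the number from l to k.

**Definition 2.** *A random coloring of a fixed set X is balanced if the number of points of each color is nonrandom and EF(k,l) = 0 for all k, l.*

**Lemma 3.** *Draw a balanced coloring c whose law depends only on X. Publishing X and $(c(t_1),\dots,c(t_n))$ is perfectly private under every exchangeable prior.*

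*Proof.* Condition on X, and fix a possible color vector $(k_1,\dots,k_n)$ and labels $i\ne j$. Given c, take distinct points u, v of colors $k_i,k_j$. Let Q be the number of labelings that produce this vector and have $t_i=u$, $t_j=v$. It depends only on the color counts and on $k_i,k_j$, so it is the same for all c, u, v. The joint probability of the vector and $s_{ij}$ is therefore Q/n! times the expected number of arcs from color $k_i$ to color $k_j$. Balance makes this symmetric in i and j. □

Our mechanisms attach to each color k a time $z_k$ determined by X, and report $y_i=z_{c(t_i)}$. This is post-processing.

We build colorings piece by piece. A *transition* on a *zone* (a,b] is a balanced coloring with colors $0,\dots,K$, in which all points $u\le a$ have color 0 and all points $u>b$ have color K. Its flows involve only points in (a−1,b+1].

Transitions on zones at least 1 apart can be *glued*. Use separate colors for each zone, but identify its last color with the first color of the next zone. Give that shared color to the points between the two zones. The segment spanned by an arc meets at most one zone, so the glued flow is the sum of the individual flows. The glued coloring is therefore balanced.

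**Lemma 4.** *Let $m,H\ge1$ and $\beta\le1/2$. Suppose a rule sees the Poisson points within distance 1 of a zone (a,b] of length H. Suppose that, with probability at least 1−β, it returns a transition and times with $z_0=a$, $z_K=b$, whose cost satisfies*
$$E_c\sum_{u\in X\cap(a,b]}|z_{c(u)}-u|^p\le\rho^p\,mH.$$
*Then some mechanism of the form in Lemma 3 has $\mathrm{err}_p\le\rho+3+O_p(H\beta^{1/(2p)})$.*

*Proof.* Divide (0,T] into periods of length H+2, each with a zone in its middle. Run the rule in each complete period and glue the successful transitions. Report each shared color at the right end of the preceding successful zone, or at −1 if there is none.

Consider a period immediately preceded by exactly N consecutive failures. A point in it has error at most
$$\text{(its error in its own transition, if any)}+3+(H+2)(N+\mathbf 1_{\rm failure}).$$
Periods are independent. So N is independent of the points in this period, and $EN^p=O_p(\beta)$. By Cauchy–Schwarz, the number of points in the period times $\mathbf 1_{\rm failure}$ has expectation $O(mH\sqrt\beta)$. Minkowski's inequality gives the bound. The last, incomplete period is treated as a failure and is negligible as T → ∞. □

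### B. Problem 1: Worst-Case Error on a Given Stream

Call an interval (a,b] *rough* if
$$C(a)\le\sum_{u\in X\cap(a,b]}\max\{-d_u,0\}.$$
Let R = R(X) be the least length at which all intervals are rough. This exists: all sufficiently long intervals are rough, and roughness is preserved under decreasing limits of b.

**Mechanism 1:** Lay out zones of length R separated by gaps of length 1. For each zone (a,b], let S consist of the points $u\le a$ and the points of the zone with $d_u<0$. Let S′ consist of the |S| earliest points. Choose S or S′ at random, with probabilities that make its expected total imbalance zero. Give the chosen set color 0 and its complement color 1. Glue these transitions, and report each color at the midpoint of its gap.

**Theorem 1.** *Mechanism 1 is perfectly private under every exchangeable prior and always has $\max_i|e_i|\le R(X)+\Delta/2$. Conversely, suppose a mechanism is perfectly private under the uniform labeling of a fixed set X and always has $\max_i|e_i|\le\rho$. Then $\rho\ge R(X)/2$.*

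*Proof.* Roughness gives $\sum_Sd_u\le0$. No arc enters S′, so $\sum_{S'}d_u\ge0$. The required probabilities therefore exist, and since |S| = |S′| they define a transition. Each glued color lies within a gap and its two adjacent zones. This gives the error bound, and Lemma 3 gives privacy.

For the converse, fix x and apply Lemma 1 with τ = 0 and $f_{ij}=\mathbf 1[y_i\le x]-\mathbf 1[y_j\le x]$. We obtain
$$0=E\sum_{i:\,y_i\le x}d_i\ge C(x-\rho)-\sum_{u\in X\cap(x-\rho,x+\rho]}\max\{-d_u,0\}.$$
So every interval of length 2ρ is rough. □

For evenly spaced events with spacing at most Δ, only points within Δ of the last one have negative imbalance. Then R is at least the span of the stream minus Δ, and perfect privacy forces a worst-case error of about half that span. Random streams behave much better.

### C. Problem 2: Mean Squared Error and Other Moments

For p = 2, Lemma 2 and Cauchy–Schwarz suggest that the error should be proportional to the imbalance:
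$$y_i\approx t_i+\tfrac{\Delta}{4}\,d_i .$$
This rule is only approximately balanced. We make it exact by setting aside a small reserve of points.

Fix $1<p<\infty$ and $\eta>0$. Let $1/p+1/q=1$ and $\kappa=1/(\sqrt8\,\|Z\|_q)$. By clipping and rescaling $\operatorname{sign}(z)|z|^{q-1}$, choose a continuous function g, bounded in absolute value by some γ, with
$$E[Zg(Z)]=1/\sqrt8,\qquad\|g(Z)\|_p\le\kappa+\eta .$$
Define thresholds $x_k=\gamma+(k-1)\eta$ for $1\le k\le K$, and put $h=x_K+\gamma$. Choose K large, and then δ ∈ (0,1] small, so that
$$h(\kappa+2\eta)^p+4\gamma(2\gamma+1)^p+\delta(h+1)^p<h(\kappa+3\eta)^p.\tag{3}$$
None of these choices depends on m.

**Mechanism 2:** Use Lemma 4 with $H=(h+\delta)\sqrt m$ and the following rule on the zone (0,H].

1) In the *main part* $(0,h\sqrt m]$, color a point u by the number of thresholds strictly below $u/\sqrt m+g(d_u/\sqrt{2m})$. Put $z_0=0$, $z_K=H$, and $z_k=x_k\sqrt m$ otherwise.
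2) Split the remaining *reserve* into equal intervals $I_0,\dots,I_K$. By default, $I_k$ has color k.
3) For $1\le k\le K$, form two variants $c_k^\pm$. In $I_0\cup I_k$ they use color k where $\pm d_u>0$, and color 0 elsewhere.
4) For $1\le k<l\le K$, form two variants $c_{kl}^\pm$. They color successive unit cells of $I_0$, $I_k$ and $I_l$ periodically, in the order 0, k, l for + and 0, l, k for −.
5) Recolor as few points of the zone as possible to give every variant the color counts of $c_1^+$. Return a balanced mixture of the variants, found by linear programming. Fail if none exists or if some variant costs more than $((\kappa+3\eta)\sqrt m)^p\,mH$.

**Theorem 2.** *Fix $1<p<\infty$, with conjugate exponent q. As $m=\lambda\Delta\to\infty$,*
$$\mathrm{OPT}_p(0)=(1+o(1))\,\frac{\Delta\sqrt{m/8}}{\|Z\|_q}.$$
*For all sufficiently large m, uniformly in $0\le\varepsilon\le1$,*
$$\mathrm{OPT}_p(\varepsilon)=\Theta_p\big(\Delta\min\{1/\varepsilon,\sqrt m\}\big).$$
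*The upper bounds hold with X published and with privacy under every exchangeable prior. Moreover, $\mathrm{OPT}_2(0)\ge\Delta\sqrt{m/8}$ for every m > 0.*

*Proof. Lower bound.* Apply Hölder's inequality to (2) and divide by mT. Letting T → ∞ and then J → ∞ gives
$$\mathrm{err}_p\ge\frac{(1-\tau)\,m/2}{\|d\|_q+\tau\|\deg\|_q}.$$
We have $\|d\|_q=(1+o(1))\sqrt{2m}\,\|Z\|_q$, $\|d\|_2=\sqrt{2m}$ and $\|\deg\|_q=O_q(m)$. All the lower bounds follow.

*Upper bound.* We show that the rule succeeds with probability tending to 1. Lemma 4 then gives $\mathrm{err}_p\le(\kappa+3\eta+o(1))\sqrt m$. Since η is arbitrary, this and (1) complete the proof.

Let $D_k=\sum_lF(k,l)$, which is the total imbalance of color k. Associate with a coloring the vector
$$V=\Big(\big(D_k/m^2\big)_{1\le k\le K},\ \big(F(k,l)/m^{5/2}\big)_{1\le k<l\le K}\Big).$$
All flows are linear functions of V, because $F(k,0)=D_k-\sum_{l\ge1}F(k,l)$. We need a mixture with EV = 0. We first examine the variants before step 5.

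*Concentration.* Consider four kinds of sums over the zone: color counts, total imbalances of colors, numbers of arcs between given colors, and the cost. Normalize them by $m^{3/2}$, $m^2$, $m^{5/2}$ and $m^{(3+p)/2}$, respectively. Split each sum by unit cells. There are $O(\sqrt m)$ terms. Each depends only on points within distance 2 of its cell, and each has $L^2$ norm $O(m^{-1/2})$ after normalization. So every normalized sum has variance $O(m^{-1/2})$, and it suffices to compute means.

We compute them by the Mecke formula and the central limit theorem, writing $u=s\sqrt m$. The thresholds cause no difficulty, since $P(s+g(Z)=x_k)=0$ for almost every s.

*Imbalances in the default coloring.* Consider the total imbalance of all colors below k, divided by $m^2$. Points to the left of the zone contribute $C(0)/m^2\to1/2$. Since $0\le x_k-g(Z)\le h$, the contribution of the main part tends to
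$$\sqrt2\int_0^hE\big[Z\,\mathbf 1[s+g(Z)\le x_k]\big]\,ds=\sqrt2\,E[Z(x_k-g(Z))]=-\tfrac12 .$$
Any region colored according to position alone contributes 0 in the limit. As $\sum_{u\in X}d_u=0$, we get $D_k/m^2\to0$ in probability for every k.

*Flows in the default coloring.* Take two points $s\sqrt m$ and $s\sqrt m+w$ of the main part, with $0<w\le1$. Their imbalances, divided by $\sqrt{2m}$, converge to a centered Gaussian pair with equal variances. Such a pair is exchangeable, and both rescaled positions tend to s. So the color pairs (k,l) and (l,k) have the same limiting probability. Integrating over s and w shows that the main part contributes $o(m^{5/2})$ to EF(k,l). The remaining arcs between different colors cross one of finitely many boundaries, and their expected number is $O(m^2)$. Thus V → 0 in probability for the default coloring.

*The variants.* In $c_k^\pm$, the normalized imbalance of color k changes in the limit by
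$$\pm\frac{2\delta}{K+1}\sqrt2\,E\max\{Z,0\}.$$
Only colors 0 and k occur in the altered region, so no other coordinate of V changes in the limit.

In $c_{kl}^\pm$, there are $\delta\sqrt m/(K+1)+O(1)$ cell boundaries from k to l (for +) or from l to k (for −). Each is crossed by $m^2/2$ arcs on average. The (k,l) coordinate therefore tends to $\pm\delta/(2K+2)$, and all others tend to 0.

So the vectors of the variants converge in probability to a positive and a negative multiple of each coordinate vector.

*Equalizing counts.* All variants have the same limiting normalized color counts. Step 5 therefore recolors a set U of $o_P(m^{3/2})$ points in each. Over the zone, $\sum d_u^2=O_P(m^{5/2})$ and $\sum\deg_u^2=O_P(m^{7/2})$. Cauchy–Schwarz gives $\sum_U|d_u|=o_P(m^2)$ and $\sum_U\deg_u=o_P(m^{5/2})$. Hence V and the normalized cost change by $o_P(1)$.

The origin is interior to the convex hull of the limiting vectors. With probability tending to 1 it is therefore in the convex hull of the actual vectors, and a balanced mixture exists.

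*Cost.* A main-part point with color in $\{1,\dots,K-1\}$ has error at most $\sqrt m\,(|g(d_u/\sqrt{2m})|+\eta)$. Main-part points of color 0 or K have $s\le2\gamma$ or $s\ge h-2\gamma$, respectively, and error at most $(2\gamma+1)\sqrt m$. Reserve points have error at most $(h+1)\sqrt m$. The normalized cost is thus at most the left side of (3) plus $o_P(1)$. So the cost test also passes with probability tending to 1. □

### D. Problem 3: Mean Absolute Error

The constant in Theorem 2 tends to zero as p → 1. The reason is that absolute error lets us move a few events of exceptional imbalance a very long way. A zone of length about $2^J$ contains many imbalances of size $\sqrt{mJ}$, and using them costs about $\sqrt{m/J}$ per event. We will spread their effect over the zone through J dyadic levels, at constant cost per event and level. The total $\sqrt{m/J}+J$ is smallest at $J\approx m^{1/3}$.

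Take m large. A *site* is a run of seven unit cells. We use three kinds of site, each determined by the points inside it.

- A site is *regular* if each cell has $m\pm A\sqrt m$ points and each of its six inner cell boundaries is crossed by $m^2/2\pm Am^{3/2}$ arcs. By Chebyshev's inequality, a large absolute constant A gives this probability at least 1/2.
- Put $\pi(z)=P(d\ge z\sqrt m)$. A site is *z-positive* if at least $m\pi(z)/2$ points of its middle cell have $d_u\ge z\sqrt m$. The number of such points has mean $m\pi(z)$ and second moment at most $2m^2$. By the Paley–Zygmund inequality, a site is z-positive with probability at least $\pi(z)^2/8$.
- A *z-negative* site is defined in the same way with $d_u\le-z\sqrt m$, and the same bound holds.

Regular, 1-positive and 1-negative sites thus each occur with probability at least an absolute constant $p_0>0$. Set
$$J=\lceil m^{1/3}\rceil,\quad K=2^J,\quad M=\lceil2^{J/2}\rceil,\quad B=\lceil A'J\rceil,\quad \zeta=\sqrt J/4,\quad r=\lceil m^{3/2}/\zeta\rceil,$$
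where A′ is a sufficiently large absolute constant. The zone consists of a *head* of 2M sites, followed by *blocks* $1,\dots,K$ of 4B sites each. Its length is $H=\Theta(JK)$.

**Mechanism 3:** Use Lemma 4 with a rule that fails unless all of the following hold.

- In every block, each of the first two quarters contains a regular site. The third quarter contains at least $p_0B/2$ sites that are 1-positive, and the fourth contains as many that are 1-negative.
- The first half of the head contains at least r sites that are ζ-positive, and the second half contains as many that are ζ-negative.
- The zone contains at most twice its expected number of points, and so does the union of the head and block 1.

Start with a coloring by consecutive intervals. It changes from color k−1 to color k at an inner cell boundary of a regular site in the first quarter of block k. Report color 0 at the start of the zone and color $k\ge1$ at the end of block k. Then install the following *switches*, each with two states.

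1) *Long switch.* From the head's ζ-positive sites take r middle-cell points with $d_u\ge\zeta\sqrt m$. From its ζ-negative sites take r with $d_u\le-\zeta\sqrt m$. Recolor one of these two sets with K.
2) *Triangle switches.* For each dyadic interval $[a,b]\subseteq[0,K]$ of length at least 2, with midpoint k, take a regular site in the second quarter of block k. Let U contain the points in cells 2 and 5, and U′ those in cells 3 and 6. Remove points from the larger set until the sizes agree. Color (U,U′) either (a,b) or (b,a).
3) *Short switches.* In the third and fourth quarters of block k, take two sets of $\lceil p_0\pi(1)Bm/4\rceil$ middle-cell points, with $d_u\ge\sqrt m$ and $d_u\le-\sqrt m$ respectively. Recolor one of them with k−1.

The states are drawn independently, with probabilities specified in the proof.

**Theorem 3.** *For all sufficiently large $m=\lambda\Delta$, uniformly in $0\le\varepsilon\le1$,*
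$$\mathrm{OPT}_1(\varepsilon)=\Theta\big(\Delta\min\{1/\varepsilon,m^{1/3}\}\big).$$
*The upper bound holds with X published and with privacy under every exchangeable prior.*

*Proof. Lower bound.* Use Lemma 2 with $J=m^{1/3}$. For $|s|\le1$ we have $Ee^{sd}=e^{2m(\cosh s-1)}\le e^{2ms^2}$. Taking $s=\pm1/J$ gives $P(|d|>6m/J)\le2e^{-4J}$. Also $P(\deg>4m)\le(e/4)^{2m}$.

Put $W=|d|+\sigma\deg$ and $w_0=6m/J+4\sigma m$. By Cauchy–Schwarz, $E(W-w_0)_+=O(me^{-2J})$. With $W_i=|d_i|+\sigma\deg_i$, event i contributes to the right side of (2) at most
$$\bar e_iW_i\le w_0|e_i|+2Je^J(W_i-w_0)_+ .$$
Dividing by mT and letting T → ∞ yields
$$(1-\sigma)\,m/2\le w_0\,\mathrm{err}_1+O(mJe^{-J}).$$
Since $\sigma\le\varepsilon/2+3/J$, we obtain $\mathrm{err}_1=\Omega(1/(\varepsilon+m^{-1/3}))$.

*Upper bound.* By (1), it suffices to show that Mechanism 3 is perfectly private and has error $O(m^{1/3})$. We verify the hypotheses of Lemma 4.

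*Success probability.* Stirling's formula, applied to the event $N_+=\lceil m+\zeta\sqrt m\rceil$, $N_-\le m$, gives
$$\pi(\zeta)=\Omega\big(m^{-1/2}e^{-(\zeta+1)^2/2}\big).$$
For large m this exceeds $e^{-\zeta^2}=e^{-J/16}$. Each half of the head therefore has, in expectation, at least $Me^{-J/8}/8\ge e^{J/5}\ge2r$ sites of the required kind. Sites are independent, so Chernoff bounds give
$$\beta\le4Ke^{-p_0B/8}+2\exp(-e^{J/5}/8)+2e^{-M}\le H^{-2}$$
when A′ and m are large.

*Effect of the switches.* The two states of each switch have the same color counts. Different switches use different sites, and each such site initially has a single color. All neighbors of a recolored point lie in its site. Hence the changes in flow add.

Recoloring a set from k to l inside a region of color k adds the set's total imbalance to F(l,k), and affects no other pair of colors. By choosing its probabilities, we can thus make the long switch add any amount in $[-m^2,m^2]$ to EF(0,K). Likewise, the short switch in block k can add to EF(k−1,k) any amount of absolute value at most $p_0\pi(1)Bm^{3/2}/4$.

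A triangle switch produces the cell pattern k, a, b, k, a, b, k or its reverse, apart from $O(\sqrt m)$ points of degree O(m). Its two states therefore add
$$\pm m^2+O(m^{3/2})$$
to each of F(k,a), F(a,b) and F(b,k), with a common sign. The implied constant depends only on A.

*Exact balance.* Initially, the only nonzero flows are between consecutive colors, where $F(k-1,k)=m^2/2+O(m^{3/2})$. Set the long switch to add $-m^2/2$ to EF(0,K). Then proceed down the dyadic tree.

Suppose the pair (a,b) has received an amount f from the level above, with $|f|\le3m^2/4$. Set its triangle switch to add exactly −f to EF(a,b). This adds $f+O(m^{3/2})$ to each of EF(a,k) and EF(k,b). Inductively, every amount received is $-m^2/2+O(Jm^{3/2})$. Since $Jm^{3/2}=o(m^2)$, the condition on f always holds.

At the end, all expected flows vanish except those between consecutive colors. There the amount received cancels the initial flow up to $O(Jm^{3/2})$, with a constant independent of A′. For A′ large, the short switches remove these remainders exactly. The result is a transition.

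*Cost.* First consider points not recolored by a triangle switch or the long switch. Those of color 0 lie in the head or block 1 and cost $O(mM^2)=O(mK)$ in total. The others have error O(J) each and cost O(mHJ) in total.

There are $K/2^j$ triangle switches for intervals of length $2^j$. Each gives O(m) points an error of $O(J2^j)$, plus O(M) if a = 0. Over all levels they cost $O(mJ^2K+mJM)=O(mHJ)$.

The long switch costs at most $rH=O(mH\sqrt{m/J})$.

Lemma 4 now applies with p = 1, $\rho=O(J+\sqrt{m/J})=O(m^{1/3})$ and $H\sqrt\beta\le1$. □

## IV. Local Mechanisms and Informed Adversaries

The Laplace mechanism of [3] runs on each device separately, and it tolerates an adversary who knows all the other events. At ε = 0, either feature is expensive.

**Theorem 4.** *(a) Suppose each $y_i$ is generated independently from $t_i$ alone, by a common randomized rule. If the mechanism is ε-order private under the Poisson prior, then*
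$$\mathrm{err}_1\ge\frac{\Delta}{2(e^\varepsilon-1)}.$$
*In particular, the error is infinite at ε = 0.*

*(b) Suppose a mechanism is perfectly private under every prior that is uniform on two datasets differing by the swap of one close pair. Then $\mathrm{err}_1=\Omega(\Delta e^m/m)$ as m → ∞.*

*Proof.* (a) Given an event's time, its error is independent of its imbalance and degree. Away from the ends of (0,T], the imbalance has mean zero. Since ψ is bounded, $E\sum_i\psi(e_i)d_i$ stays bounded as T → ∞. The mean degree is at most 2m, so (2) gives $(1-\sigma)m/2\le2\sigma m\,\mathrm{err}_1$. Let J → ∞ and use $(1-\tau)/\tau=2/(e^\varepsilon-1)$.

(b) Call a maximal run of points with consecutive gaps at most 1 a *cluster*. The output law is invariant under close swaps, and hence under all relabelings within a cluster. So, given X, the times reported for two points u < v of one cluster have the same law. Their expected errors sum to at least v−u.

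Pair each point with its L-th successor, where $L=\lfloor e^m\rfloor$. They share a cluster with probability $(1-e^{-m})^L\to1/e$. Their distance exceeds L/(2m) with probability tending to 1. Each point lies in at most two pairs, which gives the bound. □

## V. Related Work

The order secret, the Laplace baseline and the use of Poisson models for event publication come from Ding et al. [3], the closest work. Pufferfish privacy is due to Kifer and Machanavajjhala [6]. The Wasserstein mechanism of Song, Wang and Chaudhuri [10] applies to general Pufferfish instances, with noise that again scales as 1/ε. We know of no earlier lower bound for the order problem of [3], and of no earlier mechanism for it with error polynomial in m at ε = 0.

Several works use shuffling or delay for related goals. Meehan et al. [8] protect permutations within overlapping groups using a Mallows distribution. Their guarantee compares individual labelings, as in Theorem 4(b). Ye et al. [12] perturb the time positions of values under a form of local differential privacy. Goldberg, Fanti and Shah [4] delay events to hide whether they were batched. Cohen et al. [2] use differentially private noise to give nearly simultaneous transactions similar chances of being ordered first. They constrain the output order given the input, whereas Definition 1 constrains inference from the whole output.

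Perfect privacy under a prior has been studied in information theory, for instance by Calmon, Makhdoumi and Médard [1] and, for Markov sources, by Ye et al. [11]. Viewing it as a system of linear constraints is standard there. The near additivity of z ln|z| used in Lemma 2 comes from the theory of twisted sums [5], [9].

## VI. Conclusion

Under exchangeable priors, a curator can hide the order of each nearby pair perfectly by exploiting imbalances in the stream. On long, dense Poisson streams, the price is asymptotically $\Delta\sqrt{m/8}$ in root mean squared error and $\Theta(\Delta m^{1/3})$ in mean absolute error.

Mechanism 1 is simple and applies to any stream. Mechanisms 2 and 3 establish asymptotic optima, and the latter uses zones exponentially long in $m^{1/3}$. Our guarantees concern one pair at a time. The price of hiding the joint order of three or more nearby events remains open.
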